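\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\usepackage[top=3cm,bottom=3cm,right=3.2cm,left=3.2cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{defn}[lemma]{Definition}

\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Pc}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\fin}{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}}

\title{Limits of the deviation bounds for \\ Square-Root Lasso and Square-Root Slope}
\author{Claude}
\date{Autonomous unpublished manuscript}

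\begin{document}

\maketitle

\begin{abstract}
In sparse linear regression with Gaussian noise, the known bounds on the estimation error of the Square-Root Lasso and the Square-Root Slope grow like $\kappa^{-2}$ in the restricted eigenvalue $\kappa$, and like $\log(1/\delta)$ in the failure probability $\delta$. Least squares with known sparsity $s$ achieves $\kappa^{-1}$ and $\log^{1/2}(1/\delta)$.
We show that such a gap is forced by adaptation to $s$.
For $q\in[1,2]$, consider $l_q$ bounds at the usual rate, valid over all normalized designs, whose main term grows like $\kappa^{-a}$ and whose deviation term grows like $\log^{b/2}(1/\delta)$. An estimator that does not know $s$ can satisfy such a bound if and only if $1/a+1/b\le1$ and $b>2/q$. When $q>1$ and $a\ge2$, it is enough to compare $O(\log n)$ Square-Root Lasso solutions.

We then study the two hypotheses that appear only when the variance is unknown, $(s/n)\log(2ep/s)\lesssim\kappa^2$ and $\log(1/\delta)\lesssim n$, for $n$ observations and $p$ covariates. For the $l_2$ bound, in the range $(s/n)\log(2ep/s)\le1/4$, either one can be removed. No estimator adaptive to both the sparsity and the variance can dispense with the two at once.
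\end{abstract}

\medskip
\noindent{\bf MSC:} Primary 62C20; secondary 62J07, 62G05.

\section{Introduction}

Bellec, Lecu\'e and Tsybakov \cite{BLT} proved that the Lasso and the Slope reach the minimax rates of sparse regression with a tuning that does not involve the confidence level. Derumigny \cite{D} obtained the analogous results for an unknown noise level $\sigma$, using the Square-Root Lasso \cite{BCW,SZ} and the Square-Root Slope \cite{SG}.
Write $\rho_s=(s/n)\log(2ep/s)$, and let $\kappa$ be a restricted eigenvalue of order $s$ of the design. The Square-Root Slope uses neither $s$ nor $\sigma$. By \cite{D}, it satisfies
\begin{equation}
|\hat\beta-\beta^*|_2\le C\sigma\max\left(\frac{\sqrt{\rho_s}}{\kappa^2}\,,\,\frac{t}{n\sqrt{\rho_s}}\right)
\label{eq:intro}
\end{equation}
with probability at least $1-10e^{-t}$, provided that
\begin{equation}
\rho_s\le c\,\kappa^2\qquad\text{and}\qquad t\le c\,n .
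\label{eq:restr}
\end{equation}
This rate is optimal when $\kappa$ and $t$ are constants. Two questions remain.
\begin{enumerate}[(i)]
\item Least squares over $s$-sparse vectors has error at most $C\sigma\kappa^{-1}(\sqrt{\rho_s}+\sqrt{t/n})$. In comparison, (\ref{eq:intro}) has an extra factor $1/\kappa$, and its tail is exponential instead of Gaussian. Can an estimator that does not know $s$ avoid these losses?
\item When $\sigma$ is known, the Slope satisfies (\ref{eq:intro}) without the restrictions (\ref{eq:restr}). Do they come from the method, or from not knowing $\sigma$?
\end{enumerate}

We answer both questions, for Gaussian noise and for bounds that hold over all normalized designs.

The two losses in (i) can be traded against each other, but neither can be reduced for free. If the main term of an adaptive estimator grows like $\kappa^{-a}$, its deviation term must grow at least like $t^{b/2}$, where $b$ is the H\"older conjugate of $a$. This holds with known $\sigma$ and unlimited computation, whatever the dependence of the deviation term on $\kappa$. In the $l_2$ norm every conjugate pair in $(1,\infty)^2$ is attained, and (\ref{eq:intro}) is the case $a=b=2$. In the $l_q$ norm there is exactly one more constraint, $b>2/q$. As a result, the $l_q$ deviation bound of \cite{D} for the Square-Root Lasso has a version adaptive to $s$ for every $q\in(1,2]$, and has none for $q=1$.

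As for (ii), in the range $\rho_s\le1/4$ each restriction in (\ref{eq:restr}) can be dropped if the other is kept. If they are relaxed together, to $\rho_s\le K\kappa^2$ and $t\le n\log K$, the best constant $C$ in (\ref{eq:intro}) is of order $\sqrt K$, up to a factor $\log K$.

\medskip

The closest earlier lower bound is that of Ma, Verchand and Samworth \cite[Section 3.3]{MVS}. They bound the minimax quantiles of the prediction error for a given $s$, and find the Gaussian deviation term. A minimax bound for a given $s$ cannot explain (\ref{eq:intro}), since sparse least squares does better; see \cite{RWY} for that estimator.
Lower bounds with an extra power of the conditioning are known for the prediction error of the Lasso and other convex estimators \cite{B} and, under a complexity assumption, of polynomial-time estimators with sparse output \cite{ZWJ}. Ours concern the estimation error and all adaptive estimators.
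Verzelen \cite{V} showed that joint adaptation to $s$ and $\sigma$ is impossible in prediction when $\rho_s$ is large. The obstruction found here persists when $\rho_s$ is arbitrarily small.
For sub-Gaussian random designs, Minsker, Ndaoud and Wang \cite{MNW} obtain sub-Gaussian deviations for a variant of the Square-Root Slope. Our examples have instead a group of nearly collinear covariates that is a constant factor larger than $s$.
Limits on the range of confidence levels were studied for mean estimation with non-Gaussian data in \cite{DLLO}.

Our lower bounds use the two-point argument against superefficiency of Lepskii \cite{L} and Brown and Low \cite{BL}. The modulus between two parameter classes plays the same role as in Cai and Low \cite{CL}. The upper bounds use selection devices of Goldenshluger and Lepski \cite{GL} and of Birg\'e \cite{Bi}.

\medskip

Section \ref{sec:frame} fixes the notation and recalls the known bounds. Section \ref{sec:design} gives matching upper and lower deviation bounds for an arbitrary design and an arbitrary norm. Sections \ref{sec:expo} and \ref{sec:var} answer questions (i) and (ii). Section \ref{sec:algo} gives a polynomial-time procedure for $q>1$ and $a\ge2$. The proofs are collected in Section \ref{sec:proofs}.

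\section{Framework and known bounds}
\label{sec:frame}

We observe $Y=\X\beta^*+\eps$, where $\X\in\R^{n\times p}$ is deterministic and $\eps\sim\mathcal N(0,\sigma^2I_n)$. The law of $Y$ is $\PP_{\beta^*,\sigma}$. For $v\in\R^n$, put $\|v\|_n=|v|_2/\sqrt n$. All designs are normalized: every column has $\|\cdot\|_n$ norm at most $1$. The set of vectors with at most $s$ non-zero entries is $B_0(s)$, and $|u|_{(1)}\ge\dots\ge|u|_{(p)}$ are the ordered absolute values of the entries of $u$. Define
\[
\rho_s=\frac sn\log\frac{2ep}{s},\qquad
w_j=\sqrt{\frac{\log(2p/j)}{n}},\qquad
W_s=\Big(\sum_{j\le s}w_j^2\Big)^{1/2},\qquad
|u|_*=\sum_{j=1}^p w_j|u|_{(j)} .
\]
We assume $\rho_1\le1/4$, and let $s_*$ be the largest $s\le p$ with $\rho_s\le1/4$. The rates in the $l_q$ norm, $1\le q\le2$, and in the sorted norm, and the relative size of a deviation, are
\[
\psi_q(s)=s^{1/q-1/2}\sqrt{\rho_s},\qquad \psi_*(s)=\rho_s,\qquad
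y(s,t)=\sqrt{\frac{t}{n\rho_s}} .
\]
The constants of the conditions $SRE(s,5/3)$ and $WRE(s,20)$ used in \cite{D} are
\begin{align*}
\kappa(s)&=\min\big\{\|\X u\|_n:\ |u|_2=1,\ |u|_1\le\tfrac83\sqrt s\big\},\\
\kappa'(s)&=\min\big\{\|\X u\|_n:\ |u|_2=1,\ |u|_*\le21W_s\big\}.
\end{align*}
Both are non-increasing in $s$, and $\kappa'(s)\le\kappa(s)\le1$ by Lemma \ref{lem:elem}(b). A guarantee stated with $\kappa'$ is therefore weaker than the same guarantee with $\kappa$.

An \emph{estimator} is a measurable function of $(\X,Y)$. It uses neither $s$ nor $\sigma$ unless we say so. It has \emph{accuracy $r$ on $B_0(k)$} in a norm $\|\cdot\|$ if
\[
\PP_{\beta^*,\sigma}\big(\|\hat\beta-\beta^*\|\le\sigma r\big)\ge1/2
\qquad\text{for all }\beta^*\in B_0(k),\ \sigma>0 .
\]
The positive constants $c$ and $C$ may change between occurrences.

\medskip

The Square-Root Slope minimizes $\|Y-\X\beta\|_n+\gamma|\beta|_*$. Let $\gamma\ge16+4\sqrt2$, $\beta^*\in B_0(s)$, $\rho_s\le\kappa'(s)^2/(256\gamma^2)$ and $0<t\le n/(4\gamma^2)$. By \cite[Theorem 6.1]{D}, with probability at least $1-10e^{-t}$,
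\begin{equation}
|\hat\beta-\beta^*|_q\le C(\gamma)\,\sigma\,\psi_q(s)\max\big(\kappa'(s)^{-2},\,y(s,t)^2\big),
\qquad q\in\{2,*\}.
\label{eq:known}
\end{equation}
We have written the logarithms as the proof there gives them, and merged the two terms of the failure probability. The Square-Root Lasso minimizes $\|Y-\X\beta\|_n+\lambda|\beta|_1$. With the tuning $\lambda=\gamma w_s$, which depends on $s$, it satisfies (\ref{eq:known}) for all $q\in[1,2]$, with $\kappa$ in place of $\kappa'$ \cite[Theorem 3.1]{D}. For known $\sigma$, the Slope satisfies (\ref{eq:known}) for all $t>0$ as soon as $\kappa'(s)>0$ \cite[Theorem 6.1]{BLT}.

\section{Optimal deviations for a given design}
\label{sec:design}

Fix a design and a norm $\|\cdot\|$ on $\R^p$, and let
\[
\mu(k)=\sup\big\{\|u\|:\ u\in B_0(k),\ \|\X u\|_n\le1\big\}.
\]
Least squares over $B_0(k)$ has accuracy $C\mu(2k)\sqrt{\rho_k}$ on that set. Take $\bar s\le s_*$, and prescribe finite target accuracies
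\begin{equation}
r_k\ge\mu(2k)\sqrt{\rho_k},\qquad k=1,\dots,\bar s .
\label{eq:targets}
\end{equation}
We ask which deviations are compatible with these targets. For $s\le\bar s$ and $t>0$, put $\omega_k=\mu(k+s)\sqrt{t/n}$ and
\begin{equation}
T(s,t)=\max\big\{\omega_k:\ s\le k\le\bar s,\ \omega_k\ge e^{-t/n}r_k\big\},
\label{eq:T}
\end{equation}
with $\max\emptyset=0$.

\begin{theorem}
\label{th:design}
Assume (\ref{eq:targets}).
\begin{enumerate}[(i)]
\item Let $\hat\beta$ have accuracy $r_k/2$ on $B_0(k)$ for all $k\le\bar s$. For all $s\le\bar s$, $t>0$ and $\sigma>0$, there is $\beta^*\in B_0(s)$ with
\[
\PP_{\beta^*,\sigma}\big(\|\hat\beta-\beta^*\|\ge\sigma T(s,t)/2\big)\ge e^{-2t}/4 .
\]
\item There is an estimator such that, for all $s\le\bar s$, $\beta^*\in B_0(s)$, $t>0$ and $\sigma>0$, with probability at least $1-3e^{-t/2}$,
\[
\|\hat\beta-\beta^*\|\le C\sigma\Big(\big(1+\sqrt{t/n}\big)r_s+T(s,t)\Big),
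\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The function $T(s,t)$ vanishes for $t\le n\rho_s/2$. The estimator in (ii) thus has accuracy $Cr_s$ on $B_0(s)$ as soon as $n\rho_s\ge8$. The two parts then identify the deviation term, up to absolute factors in the targets, in the error and in the exponent of the probability.

Formula (\ref{eq:T}) has a simple meaning. With probability about $e^{-t}$, the noise imitates a $k$-sparse parameter at distance $\sigma\omega_k$ from $\beta^*$. If this distance exceeds the error allowed on $B_0(k)$, the estimator has to follow the imitation. At a similar cost, the noise can also imitate the smaller noise level $e^{-t/n}\sigma$, for which the allowed error is smaller.

\section{Optimal exponents under restricted eigenvalue conditions}
\label{sec:expo}

The design in the next theorem contains one group of covariates whose sum is close to zero. The group is too large to affect the restricted eigenvalues of order $s$.

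\begin{theorem}
\label{th:example}
There are an absolute integer $H$ and an absolute constant $c_*\in(0,1/(4H)]$ such that the following holds. Let $Hs\le p$, $\rho_s\le c_*$ and $0<\eta\le1$. There is a design with
\[
\kappa'(s)\ge1/2,\qquad\kappa'(Hs)\ge\eta/4,
\]
and with this property. Let $q\in[1,2]\cup\{*\}$, let $\hat\beta$ have accuracy $M\psi_q(s)$ on $B_0(Hs)$ in the norm $|\cdot|_q$, and let $t>0$ satisfy $e^{t/n}y(s,t)\ge2M\eta$. Then, for every $\beta^*\in B_0(s)$ and every $\sigma>0$,
\[
\PP_{\beta^*,\sigma}\left(|\hat\beta-\beta^*|_q\ge\sigma\psi_q(s)\,\frac{y(s,t)}{2\eta}\right)\ge\frac{e^{-2t}}4 .
\]
If $y(s,t)\ge2M\eta$, the conclusion also holds for estimators that use $\sigma$.
\end{theorem}

A first consequence is that the main term of (\ref{eq:known}) forces its deviation term, throughout the range of $t$ in which that term dominates.

\begin{cor}
\label{cor:tight}
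Let $q\in[1,2]\cup\{*\}$. Consider an estimator, possibly using $\sigma$, that has accuracy $C_0\psi_q(k)/\kappa'(k)^2$ on $B_0(k)$ in the norm $|\cdot|_q$, for every design and every $k$ with $\rho_k\le c_0\kappa'(k)^2$. There are $c,C>0$, depending only on $c_0$ and $C_0$, such that whenever $Hs\le p$ and $Cn\rho_s\le t\le cn$, some design with $\kappa'(s)\ge1/2$ gives
\[
\PP_{\beta^*,\sigma}\Big(|\hat\beta-\beta^*|_q\ge c\,\sigma\psi_q(s)\,y(s,t)^2\Big)\ge\frac{e^{-2t}}4
\qquad\text{for all }\beta^*\in B_0(s),\ \sigma>0 .
\]
\end{cor}

The corollary applies to the Square-Root Slope for $q\in\{2,*\}$. Its proof uses the hypothesis only at $k=Hs$, so that knowing the sparsity up to the constant factor $H$ does not help. For the same reason it applies to the Square-Root Lasso tuned for $s$, because $1\le w_s/w_{Hs}\le(1+\log_2H)^{1/2}$.

The design depends on $t$, and some loss of conditioning beyond the order $s$ is needed. Indeed, if $\kappa'(k)$ is bounded below for some $k\ge s$ with $n\rho_k\asymp t$, then (\ref{eq:known}) applied with $k$ in place of $s$ gives an $l_2$ error of order $\sigma\sqrt{t/n}$.

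We now allow arbitrary powers in (\ref{eq:known}).

\begin{defn}
\label{def:expo}
Let $q\in[1,2]$ and $a,b\in(0,\infty)$. An estimator has \emph{exponents $(a,b)$ in $l_q$} if there are constants $c,C>0$ and a non-increasing function $D:(0,1]\to(0,\infty)$ with the following property. For all $n$, $p$ and $\X$, all $s$ with $\rho_s\le c\kappa(s)^2$, and all $\beta^*\in B_0(s)$, $\sigma>0$ and $0<t\le cn$, with probability at least $1-10e^{-t}$,
\begin{equation}
|\hat\beta-\beta^*|_q\le\sigma\psi_q(s)\max\Big(C\kappa(s)^{-a},\ D(\kappa(s))\,y(s,t)^b\Big).
\label{eq:expo}
\end{equation}
\end{defn}

If $s$ may be used, least squares over $B_0(s)$ has exponents $(1,1)$, by Lemma \ref{lem:events}(c). Any constraint linking $a$ and $b$ is thus due to adaptation alone.

\begin{theorem}
\label{th:expo}
Let $q\in[1,2]$. An estimator with exponents $(a,b)$ in $l_q$ exists if and only if
\begin{equation}
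\frac1a+\frac1b\le1\qquad\text{and}\qquad b>\frac2q .
\label{eq:region}
\end{equation}
More precisely:
\begin{enumerate}[(i)]
\item Condition (\ref{eq:region}) is necessary even for estimators that use $\sigma$, and even if $\kappa$ is replaced by $\kappa'$ in Definition \ref{def:expo}.
\item Under (\ref{eq:region}), there is an estimator such that, for every design, every $s\le s_*$ with $\kappa(s)>0$, and all $\beta^*\in B_0(s)$, $\sigma>0$ and $t>0$, with probability at least $1-3e^{-t}$,
\begin{equation}
|\hat\beta-\beta^*|_q\le C(q,b)\,\sigma\psi_q(s)\left(\frac{1+\sqrt{t/n}}{\kappa(s)^{a}}+e^{2(b-1)t/n}\,y(s,t)^b\right).
\label{eq:upper}
\end{equation}
\end{enumerate}
\end{theorem}

Thus an adaptive estimator with an exponential tail ($b=2$) must pay $\kappa^{-2}$, however it is computed. A Gaussian tail ($b=1$) is incompatible with every power of $\kappa$. The pair $(2,2)$ is attainable for $q>1$ and not for $q=1$. The failure at $q=1$ is only logarithmic: the proof of (ii) still works there, with an extra factor $\sqrt{\log(ep/s)}$ in the deviation term.

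The value $a=1$ is excluded in expectation as well. Suppose that $\EE|\hat\beta-\beta^*|_2\le C_0\sigma\sqrt{\rho_k}/\kappa(k)$ on $B_0(k)$, for all designs and all $k\le s_*$, and let $s$ be as in Theorem \ref{th:example}. By Markov's inequality, that theorem applies with $M=8C_0H/\eta$ and with a value of $t$ that does not depend on $\eta$. Letting $\eta\to0$ makes the risk on $B_0(s)$ unbounded although $\kappa(s)\ge1/2$, which is a contradiction.

\section{Adaptation to the variance}
\label{sec:var}

Fix $n$ and $p$, and let $U,V\in(0,\infty]$. We say that an estimator has property $\Pc(C,U,V)$ if it satisfies the $l_2$ bound
\[
\PP_{\beta^*,\sigma}\left(|\hat\beta-\beta^*|_2\le C\sigma\max\left(\frac{\sqrt{\rho_s}}{\kappa'(s)^2}\,,\,\frac t{n\sqrt{\rho_s}}\right)\right)\ge1-10e^{-t}
\]
for every design, every $s\le s_*$ with $\kappa'(s)>0$, and all $\beta^*\in B_0(s)$, $\sigma>0$ and $t>0$ such that
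\[
\rho_s\le U\kappa'(s)^2\qquad\text{and}\qquad t\le Vn .
\]
In (\ref{eq:known}), $U$ and $V$ are both small constants. With known $\sigma$, both can be infinite.

\begin{theorem}
\label{th:var}
The following statements concern estimators that use neither $s$ nor $\sigma$. The constants $c$ and $C$ are absolute.
\begin{enumerate}[(i)]
\item The Square-Root Slope with $\gamma\ge16+4\sqrt2$ has property $\Pc\big(C(\gamma),1/(256\gamma^2),\infty\big)$.
\item Some estimator has property $\Pc(C,\infty,1)$.
\item For every $K\ge12$, some estimator has property $\Pc(C\sqrt K,K,\infty)$.
\item Let $p\ge H$, $\rho_1\le c_*$ and $K\ge12$. If an estimator has property $\Pc(C',K,\log K)$, then
\[
C'\ge c\,\frac{\sqrt K}{\log K}.
\]
In particular, no estimator has property $\Pc(C',\infty,\infty)$, for any finite $C'$.
\end{enumerate}
\end{theorem}

Hence the condition $\rho_s\lesssim\kappa'(s)^2$ has the right order for a bound valid at all confidence levels. Likewise, $t\lesssim n$ has the right order for a bound valid at all values of $\kappa'$. Part (iv) applies even for fixed $p$ and arbitrarily large $n$, when $\sigma$ is easy to estimate with moderate confidence.

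One can also say what replaces the deviation term when both restrictions are dropped. Let an estimator have $l_2$ accuracy $C_0\sqrt{\rho_k}/\kappa'(k)^2$ on $B_0(k)$ for all designs and all $k\le s_*$. Take $s$ as in Theorem \ref{th:example} and $y=y(s,t)\ge32HC_0$, and apply that theorem with $\eta=32HC_0e^{-t/n}/y$ and $M=16HC_0/\eta^2$. On a design with $\kappa'(s)\ge1/2$, the error is then at least
\[
\frac{\sigma}{64HC_0}\,\frac t{n\sqrt{\rho_s}}\;e^{t/n}
\]
with probability at least $e^{-2t}/4$. This matches (\ref{eq:upper}) for $q=a=b=2$, up to constant factors in the error and in $t$. In the worst case over designs, the tail of the error is therefore polynomial, with an index of order $n$.

\section{An algorithm based on the Square-Root Lasso}
\label{sec:algo}

The estimator of Theorem \ref{th:design} searches over supports, and its targets involve the numbers $\kappa(k)$. For $q>1$ and $a\ge2$ we can avoid both.

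Algorithm \ref{algo} compares Square-Root Lasso solutions in pairs. Lepski-type comparisons of such solutions appear in \cite{BLT,CLW,D}, with thresholds that contain a constant of the design. We use instead the conditioning of the difference between the two solutions. For $v$ with $\X v\ne0$, define
\[
k(v)=\big\lceil|v|_1^2/|v|_2^2\big\rceil\in\{1,\dots,p\},\qquad
z(v)=\max\big(1,\ |v|_2/\|\X v\|_n\big).
\]

\begin{algorithm}[ht]
\caption{Selection among Square-Root Lasso solutions.}
\label{algo}
\DontPrintSemicolon
\KwIn{$\X$ and $Y$; a norm index $q$; an exponent $a$; an integer $J$; a constant $A\ge1$.}
For $j=0,\dots,J$, compute a Square-Root Lasso solution $\hat\beta_j$ with $\lambda=2^{-j}$.\;
Set $\hat\sigma=\min_j\big(\|Y-\X\hat\beta_j\|_n+s_*^{-1/2}\sum_{i>s_*}|\hat\beta_j|_{(i)}\big)$.\;
Set $\Kc=\{j:\|Y-\X\hat\beta_j\|_n\le A\hat\sigma\}$.\;
\For{all $i<j$ in $\Kc$}{
Put $v=\hat\beta_j-\hat\beta_i$.\;
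Declare that $i$ beats $j$ if $\X v=0$ or $|v|_2\le A\hat\sigma\sqrt{\rho_{k(v)}}\,z(v)^a$.\;
Otherwise declare that $j$ beats $i$.\;
}
For $j\in\Kc$, set $F(j)=\max\{|\hat\beta_i-\hat\beta_j|_q:\ i\text{ beats }j\}$, with $\max\emptyset=0$.\;
\KwOut{$\tilde\beta=\hat\beta_{\hat\jmath}$, where $\hat\jmath$ minimizes $F$ over $\Kc$.}
\end{algorithm}

\begin{theorem}
\label{th:algo}
Let $q\in(1,2]$, $2/q<b\le2$ and $a=b/(b-1)$. Let $A$ exceed a constant that depends only on $q$. For every design, every $s\le s_*$ with $\kappa(s)\ge2^{2-J}\sqrt n$, and all $\beta^*\in B_0(s)$, $\sigma>0$ and $0<t\le n$, with probability at least $1-3e^{-t}$,
\[
|\tilde\beta-\beta^*|_q\le C(q,b,A)\,\sigma\psi_q(s)\big(\kappa(s)^{-a}+y(s,t)^b\big).
\]
\end{theorem}

The cost is that of $J+1$ convex programs and $O(J^2)$ comparisons. Since $\rho_s\le\kappa(s)^2$ implies $\kappa(s)\ge n^{-1/2}$, the choice $J=\lceil\log_2(4n)\rceil$ gives exponents $(a,b)$. Replacing $b$ by $\min(b,2)$ if needed, we obtain in polynomial time every pair in (\ref{eq:region}) with $q>1$ and $a\ge2$.

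For $a=b=2$, this is the $l_q$ bound of \cite[Theorem 3.1]{D}, with no knowledge of $s$, $\sigma$ or $\kappa$. For $q=2$ and large $a$, the deviation term grows like $t^{a/(2a-2)}$, which comes arbitrarily close to the Gaussian order. We do not know whether any pair with $a<2$ is attainable in polynomial time.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminary lemmas}

\begin{lemma}
\label{lem:elem}
Let $1\le s\le k\le p$, $\ell=k/s$, $q\in[1,2]$ and $u\in\R^p$.
\begin{enumerate}[(a)]
\item $1\le\ell/(1+\log\ell)\le\rho_k/\rho_s\le\ell$. In particular, $\psi_q(k)\le\ell\psi_q(s)$ and $\psi_*(k)\le\ell\psi_*(s)$.
\item $\rho_s/3\le sw_s^2\le W_s^2\le\rho_s$, and $|u|_*\le W_s(|u|_2+|u|_1/\sqrt s)$.
\item If $|u|_2\le L$ and $|u|_1\le\sqrt k\,L$, then $|u|_q\le k^{1/q-1/2}L$.
\item If $b>2/q$, then $\psi_q(k)y(k,t)^b\le C(q,b)\,\psi_q(s)y(s,t)^b$.
\end{enumerate}
\end{lemma}

\pf
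Part (a) follows from $\log(2ep/s)=\log(2ep/k)+\log\ell$ and $\log(2ep/k)\ge1$.
For the first chain in (b), use $1+1/\log2\le3$ and $s!\ge(s/e)^s$. For the last inequality of (b), apply Cauchy--Schwarz to the first $s$ terms of $|u|_*$, and bound the others by $w_s|u|_1$.
Part (c) follows from $|u|_q\le|u|_1^{2/q-1}|u|_2^{2-2/q}$.
In (d), the ratio of the two sides without the constant is
\[
\ell^{1/q-1/2}(\rho_s/\rho_k)^{(b-1)/2}\le\ell^{1/q-b/2}(1+\log\ell)^{(b-1)/2},
\]
which is bounded for $\ell\ge1$.
\fin

Let $\bar\beta_k$ be a minimizer of $\|Y-\X\beta\|_n$ over $B_0(k)$.

\begin{lemma}
\label{lem:events}
Let $\beta^*\in B_0(s)$ and $t>0$. Each of the following events has probability at least $1-e^{-t}$:
\begin{enumerate}[(a)]
\item $\|\eps\|_n\le\sigma(1+\sqrt{2t/n})$;
\item $\|Y-\X\beta\|_n\ge\sigma e^{-2t/n}/7$ for all $\beta\in B_0(2s_*)$;
\item $\|\X(\bar\beta_k-\beta^*)\|_n\le9\sigma(\sqrt{\rho_k}+\sqrt{t/n})$ for all $s\le k\le p$;
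\item $n^{-1}\langle\eps,\X u\rangle\le6\sigma\big(|u|_*+\sqrt{t/n}\,\|\X u\|_n\big)$ for all $u\in\R^p$.
\end{enumerate}
\end{lemma}

\pf
Part (a) is Gaussian concentration. Part (d) follows from \cite[Theorem 4.1]{BLT}, which states it for normalized designs with $4+\sqrt2$ in place of $6$ and a maximum in place of the sum.

For (b), note that $s_*\le n\rho_{s_*}\le n/4$. Given $\min(p,2s_*)$ columns, let $\Pi$ be the projection on a subspace of dimension $d=\lceil n/2\rceil$ orthogonal to them. Put $\zeta=e^{-2t/n}/7$. Bounding the Gaussian density by its maximum gives
\[
\PP\big(\|\Pi Y\|_n\le\zeta\sigma\big)\le\frac{(\zeta^2n/2)^{d/2}}{\Gamma(d/2+1)}\le\Big(\frac{e\zeta^2n}d\Big)^{d/2}\le(2e\zeta^2)^{n/4}.
\]
There are at most $e^{2n\rho_{s_*}}\le e^{n/2}$ choices of the columns. Since $2e^3\le49$, the union bound gives $(2e^3\zeta^2)^{n/4}\le e^{-t}$.

For (c), let $\Pi_S$ be the projection on the span of the columns indexed by $S$. We have $\sum_{j\ge1}\binom pje^{-n\rho_j}\le\sum_{j\ge1}2^{-j}\le1$. So, by Gaussian concentration, with probability at least $1-e^{-t}$ every non-empty $S$ satisfies
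\[
\|\Pi_S\eps\|_n\le\sigma\Big(\sqrt{|S|/n}+\sqrt{2\rho_{|S|}+2t/n}\Big)\le3\sigma\big(\sqrt{\rho_{|S|}}+\sqrt{t/n}\big).
\]
Let $S$ be the support of $u=\bar\beta_k-\beta^*$. The inequality $\|\eps-\X u\|_n\le\|\eps\|_n$ gives $\|\X u\|_n\le2\|\Pi_S\eps\|_n$. Finally $|S|\le2k$, so $\rho_{|S|}\le2\rho_k$.
\fin

\begin{lemma}
\label{lem:two}
Let $\hat\beta$ have accuracy $r$ on $B_0(k)$ in a norm $\|\cdot\|$. Let $\beta^*+u\in B_0(k)$, $0<\theta\le1$ and $\|u\|\ge2\theta\sigma r$. Then
\[
\PP_{\beta^*,\sigma}\big(\|\hat\beta-\beta^*\|\ge\|u\|/2\big)\ge\tfrac14\,\theta^n\exp\big(-n\|\X u\|_n^2/\sigma^2\big).
\]
For $\theta=1$, this also holds for estimators that use $\sigma$.
\end{lemma}

\pf
Put $P_0=\PP_{\beta^*,\sigma}$, $P_1=\PP_{\beta^*+u,\theta\sigma}$ and $E=\{\|\hat\beta-\beta^*-u\|\le\|u\|/2\}$. Then $P_1(E)\ge1/2$, and $\|\hat\beta-\beta^*\|\ge\|u\|/2$ on $E$. By Cauchy--Schwarz,
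\[
\frac14\le P_0(E)\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0
=P_0(E)\,\big(\theta^2(2-\theta^2)\big)^{-n/2}\exp\left(\frac{n\|\X u\|_n^2}{(2-\theta^2)\sigma^2}\right).
\]
It remains to use $2-\theta^2\ge1$.
\fin

\begin{lemma}
\label{lem:design}
Let $H=2\cdot10^5$. There is an absolute constant $c_*\in(0,1/(4H)]$ such that, if $Hs\le p$, $\rho_s\le c_*$ and $0<\eta\le1$, some design satisfies
\[
\kappa'(s)\ge1/2,\qquad\kappa'(Hs)\ge\eta/4,\qquad\|\X\xi\|_n=\eta .
\]
Here $\xi$ is the unit vector whose first $k=Hs/2$ entries equal $k^{-1/2}$.
\end{lemma}

\pf
Note that $k\le n\rho_{Hs}\le n/4$. We identify $\R^{p-k}$ with the last $p-k$ coordinates of $\R^p$. Let $Z$ be an $(n-k)\times(p-k)$ matrix of independent random signs, and let $g$ be a standard Gaussian vector in $\R^p$. The matrix deviation inequality \cite{LMPV} states that, for every bounded set $\mathcal T\subset\R^{p-k}$,
\[
\EE\sup_{v\in\mathcal T}\Big||Zv|_2-\sqrt{n-k}\,|v|_2\Big|\le C\,\EE\sup_{v\in\mathcal T}|\langle g,v\rangle| .
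\]
Take $\mathcal T=\{v:|v|_*\le1\}$. The last supremum is then at most $\max_j|g|_{(j)}/w_j$. The variable $B=p^{-1}\sum_i\exp(g_i^2/4)\ge1$ has mean $\sqrt2$, and $|g|_{(j)}^2\le4\log(p/j)+4\log B$ for all $j$. The right-hand side is therefore at most $C\sqrt n$. Since $n-k\ge n/2$, we can fix a sign matrix $Z$ with
\[
|Zv|_2/\sqrt n\ge|v|_2/\sqrt2-C_Z|v|_*\qquad\text{for all }v\in\R^{p-k},
\]
where $C_Z$ is absolute. Choose $c_*\le1/(4H)$ so that $21C_Z\sqrt{Hc_*}\le1/10$. Viewing $\xi$ as a vector of $\R^k$, define
\[
Q=I_k-(1-\eta)\xi\xi^T,\qquad
\X=\begin{pmatrix}\sqrt n\,Q&0\\0&Z\end{pmatrix}.
\]
This design is normalized, and $\|\X\xi\|_n=\eta$.

Let $v=(v_1,v_2)\in\R^k\times\R^{p-k}$ be a unit vector with $|v|_*\le21W_{Hs}$. Then
\begin{equation}
\|\X v\|_n^2=|Qv_1|_2^2+|Zv_2|_2^2/n,\qquad
|Zv_2|_2/\sqrt n\ge|v_2|_2/\sqrt2-1/10 .
\label{eq:blocks}
\end{equation}
If $|v_2|_2\ge1/2$, this gives $\|\X v\|_n\ge1/4$. Otherwise $\|\X v\|_n\ge\eta|v_1|_2\ge\eta/2$. Hence $\kappa'(Hs)\ge\eta/4$.

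Suppose further that $|v|_*\le21W_s$. Lemma \ref{lem:elem} gives $|v|_*\ge w_k|v_1|_1\ge\sqrt{\rho_k/3}\,|\langle v,\xi\rangle|$ and $\rho_k\ge7000\rho_s$. So $\langle v,\xi\rangle^2\le3\cdot441/7000\le1/4$, and
\[
|Qv_1|_2^2+|v_2|_2^2\ge1-\langle v,\xi\rangle^2\ge3/4 .
\]
By (\ref{eq:blocks}) and the triangle inequality in $\R^2$, we get $\|\X v\|_n\ge\sqrt{3/8}-1/10\ge1/2$.
\fin

\subsection{Proof of Theorem \ref{th:design}}

\step{Part (i).}
We may assume $T(s,t)>0$. Let $k$ attain the maximum in (\ref{eq:T}). Since $\mu(k+s)\le\mu(2k)<\infty$, the supremum defining $\mu(k+s)$ is taken over a compact set. So there is $u\in B_0(k+s)$ with $\|u\|=\sigma\omega_k$ and $\|\X u\|_n\le\sigma\sqrt{t/n}$. Splitting the support of $u$, we find $\beta^*\in B_0(s)$ with $\beta^*+u\in B_0(k)$. Now apply Lemma \ref{lem:two} with $r=r_k/2$ and $\theta=e^{-t/n}$.

\step{Part (ii).}
Put $\hat\sigma=\|Y-\X\bar\beta_{s_*}\|_n$ and $\hat r_k=200\hat\sigma r_k$. In the manner of \cite{GL}, we take $\hat\beta=\bar\beta_{\hat k}$, where $\hat k$ minimizes over $j\le\bar s$ the criterion
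\[
\mathrm{crit}(j)=\hat r_j+\max_{j\le k\le\bar s}\big(\|\bar\beta_j-\bar\beta_k\|-\hat r_k\big)_+ .
\]
Write $L_k=\|\bar\beta_k-\beta^*\|$ and $\Delta=\max_{s\le k\le\bar s}(L_k-\hat r_k)_+$. Then
\[
\mathrm{crit}(\hat k)\le\mathrm{crit}(s)\le\hat r_s+L_s+\Delta\le2(\hat r_s+\Delta).
\]
If $\hat k\ge s$, then $L_{\hat k}\le\hat r_{\hat k}+\Delta\le\mathrm{crit}(\hat k)+\Delta$. If $\hat k<s$, then $L_{\hat k}\le L_s+\hat r_s+\mathrm{crit}(\hat k)$. In both cases,
\begin{equation}
L_{\hat k}\le4(\hat r_s+\Delta).
\label{eq:GL}
\end{equation}
We work on the events (a), (b) and (c) of Lemma \ref{lem:events}, with $t/2$ in place of $t$. There, for $s\le k\le\bar s$,
\[
\frac{\sigma e^{-t/n}}7\le\hat\sigma\le\|\eps\|_n\le\sigma\big(1+\sqrt{t/n}\big),\qquad
L_k\le9\sigma\mu(k+s)\big(\sqrt{\rho_k}+\sqrt{t/n}\big).
\]
In particular, $\hat r_k\ge28\sigma e^{-t/n}r_k$.

If $t\le n\rho_k$, then $t\le n/4$, and (\ref{eq:targets}) gives $L_k\le18\sigma r_k\le\hat r_k$. If $t>n\rho_k$, then $L_k\le18\sigma\omega_k$, so that $L_k>\hat r_k$ implies $\omega_k\ge e^{-t/n}r_k$. Hence $\Delta\le18\sigma T(s,t)$, and (\ref{eq:GL}) gives the result.
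\fin

\subsection{Proofs of Theorem \ref{th:example} and Corollary \ref{cor:tight}}

Take the design of Lemma \ref{lem:design}. Write $y=y(s,t)$, and set $u=\sigma\eta^{-1}\sqrt{t/n}\;\xi$. Then $n\|\X u\|_n^2=\sigma^2t$, and $\beta^*+u\in B_0(Hs)$ for every $\beta^*\in B_0(s)$. We have $|\xi|_q\ge s^{1/q-1/2}$ for $q\in[1,2]$, and $|\xi|_*\ge\sqrt{\rho_k/3}\ge\sqrt{\rho_s}$, where $k=Hs/2$. In all cases,
\[
|u|_q\ge\sigma\psi_q(s)\,y/\eta .
\]
The theorem follows from Lemma \ref{lem:two} with $r=M\psi_q(s)$. We take $\theta=e^{-t/n}$ for the first assertion and $\theta=1$ for the second.

For the corollary, choose $\eta=32HC_0/y$ and $M=16HC_0/\eta^2$, so that $y=2M\eta$. If $C$ is large and $c$ is small, the assumption $Cn\rho_s\le t\le cn$ gives $\eta\le1$ and $\rho_s\le c_*$, and also
\[
\rho_{Hs}\le H\rho_s=\frac tn\,\frac{H\eta^2}{(32HC_0)^2}\le\frac{c_0\eta^2}{16}\le c_0\kappa'(Hs)^2 .
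\]
By Lemma \ref{lem:elem}(a), the estimator then has accuracy $M\psi_q(s)$ on $B_0(Hs)$. The theorem gives an error of at least $\sigma\psi_q(s)y^2/(64HC_0)$ with the stated probability.
\fin

\subsection{Proof of Theorem \ref{th:expo}}

For part (i), it is enough to treat the weaker guarantee, with $\kappa'$. We may assume $C\ge1$. We shall use the inequalities $10e^{-3}<1/2$ and $10e^{-4}<1/4$.

\step{Necessity of $1/a+1/b\le1$.}
Suppose that $1/a+1/b>1$. Increasing $a$ weakens (\ref{eq:expo}), so we may assume $a>1$ while keeping this inequality. It then reads $(a-1)b<a$.

Fix $\eta\in(0,1)$, and put $M=4^aCH\eta^{-a}$ and $y=2M\eta\ge1$. Choose $s$ so large that $D(\eta/4)(3/s)^{b/2}\le1$. Let $p=Hs$ and $t=y^2s\log(2eH)$, so that $y(s,t)=y$ for every $n$. Finally, take $n$ so large that $\rho_s\le c_*$, $\rho_{Hs}\le c\eta^2/16$ and $2t+4\le cn$. We use the design of Theorem \ref{th:example}.

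The bound (\ref{eq:expo}), at sparsity $Hs$ and deviation $3$, shows that the estimator has accuracy $M\psi_q(s)$ on $B_0(Hs)$. By Theorem \ref{th:example}, its error on $B_0(s)$ is at least $\sigma\psi_q(s)M$ with probability greater than $10e^{-(2t+4)}$. We compare this with (\ref{eq:expo}) at sparsity $s$ and deviation $2t+4\le6t$, and obtain
\[
M\le\max\big(2^aC,\ D(1/2)(6y^2)^{b/2}\big).
\]
As $\eta\to0$, the left-hand side is of order $\eta^{-a}$ and the right-hand side is of order $\eta^{-(a-1)b}$. This is a contradiction.

\step{Necessity of $b>2/q$.}
We now know that $b>1$. Take $p=n$ and $\X=\sqrt n\,I_n$, so that $\kappa'\equiv1$. Put $C_1=\max(C,D(1))$, $k=\lfloor\alpha n\rfloor$ and $t=4C_1^2n\rho_k+4$. Fix $\alpha>0$ so small that $\rho_k\le c$ and $t\le cn$ for all large $n$.

By (\ref{eq:expo}) at deviation $3$, the estimator has accuracy $C_1\psi_q(k)$ on $B_0(k)$. Let $u$ have $k$ equal non-zero entries and $|u|_q=2C_1\sigma\psi_q(k)$. Then $n\|\X u\|_n^2=\sigma^2(t-4)$. By Lemma \ref{lem:two} with $\theta=1$, the error at $\beta^*=0$ is at least $C_1\sigma\psi_q(k)$ with probability greater than $10e^{-t}$. Now (\ref{eq:expo}) with $s=1$ gives
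\[
\psi_q(k)\le\psi_q(1)\,y(1,t)^b .
\]
As $n\to\infty$, the two sides are of orders $n^{1/q-1/2}$ and $(n/\log n)^{(b-1)/2}$. Since $b>1$, this forces $(b-1)/2>1/q-1/2$.

\step{Part (ii).}
Decreasing $a$ strengthens (\ref{eq:upper}), so we may assume $(a-1)(b-1)=1$. Let $\bar s$ be the largest $k\le s_*$ with $\kappa(k)>0$; if there is none, there is nothing to prove. Put $x_k=1/\kappa(k)\ge1$. Every $u\in B_0(2k)$ satisfies $|u|_1\le\frac83\sqrt k\,|u|_2$. For the $l_q$ norm we therefore have $\mu(2k)\le\sqrt2\,k^{1/q-1/2}x_k$, and the targets $r_k=\sqrt2\,\psi_q(k)x_k^a$ satisfy (\ref{eq:targets}).

For $k\ge s$ we have $\omega_k\le\sqrt2\,\psi_q(k)x_ky(k,t)$. If $k$ takes part in the maximum (\ref{eq:T}), it follows that $x_k^{a-1}\le e^{t/n}y(k,t)$, and then
\[
\omega_k\le\sqrt2\,e^{(b-1)t/n}\psi_q(k)y(k,t)^b\le C(q,b)\,e^{(b-1)t/n}\psi_q(s)y(s,t)^b
\]
by Lemma \ref{lem:elem}(d). Theorem \ref{th:design}(ii), with $2t$ in place of $t$, gives (\ref{eq:upper}). This bound implies (\ref{eq:expo}) with $c=1/4$ and a constant function $D$.
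\fin

\subsection{Proof of Theorem \ref{th:var}}

\step{Part (i).}
For $t\le n/(4\gamma^2)$, this is (\ref{eq:known}). For larger $t$ we use a deterministic bound. Put $u=\hat\beta-\beta^*$ and $\Lambda=\gamma W_s$, so that $\Lambda\le\kappa'(s)/16$. For $\beta^*\in B_0(s)$ one has $|\beta^*|_*-|\hat\beta|_*\le2W_s|u|_2-|u|_*$; see \cite[Lemma A.1]{BLT} or the proof of \cite[Lemma 7.2]{D}. By the minimality of $\hat\beta$,
\[
\|\eps-\X u\|_n\le\|\eps\|_n+2\Lambda|u|_2-\gamma|u|_* .
\]
If $|u|_*>21W_s|u|_2$, this gives $19\Lambda|u|_2\le\|\eps\|_n$. Otherwise,
\[
16\Lambda|u|_2\le\|\X u\|_n\le2\|\eps\|_n+2\Lambda|u|_2 .
\]
In both cases $|u|_2\le\|\eps\|_n/(7\Lambda)$. For $t>n/(4\gamma^2)$, Lemma \ref{lem:events}(a) gives $\|\eps\|_n\le C(\gamma)\sigma t/n$ with probability at least $1-e^{-t}$. We conclude with $\Lambda\ge\gamma\sqrt{\rho_s/3}$.

\step{Part (ii).}
Apply (\ref{eq:upper}) with $q=a=b=2$ and $t\le n$.

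\step{Part (iii).}
Put $x_k=1/\kappa'(k)$, and let $\bar s$ be the largest $k\le s_*$ with $\rho_kx_k^2\le K$. This inequality then holds for all $k\le\bar s$. In the $l_2$ norm, $\mu(2k)\le x_k$, so the targets $r_k=\min(\sqrt{\rho_k}\,x_k^2,\,x_k)$ satisfy (\ref{eq:targets}). Also $\omega_k\le x_k\sqrt{t/n}$.

If $t\le n/4$, then $\omega_k<e^{-t/n}x_k$. An index taking part in (\ref{eq:T}) must therefore satisfy $\sqrt{\rho_k}\,x_k^2\le2x_k\sqrt{t/n}$, which gives $T(s,t)\le2t/(n\sqrt{\rho_s})$.

If $t>n/4$, we use $x_k\le\sqrt{K/\rho_s}$ for $s\le k\le\bar s$. Both $T(s,t)$ and $(1+\sqrt{t/n})r_s$ are then at most $6\sqrt K\,t/(n\sqrt{\rho_s})$.

The claim follows from Theorem \ref{th:design}(ii), with $2t$ in place of $t$.

\step{Part (iv).}
We may assume $C'\le\sqrt K/100$. Take the design of Lemma \ref{lem:design} with $s=1$ and $\eta=4\sqrt{H\rho_1/K}\le1$. Then $H\le s_*$ and $\rho_H\le H\rho_1=K\eta^2/16\le K\kappa'(H)^2$. Property $\Pc$, at sparsity $H$ and with $t=3\le n\rho_H$, shows that the estimator has accuracy
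\[
r=16C'\sqrt{H\rho_1}/\eta^2=4C'\sqrt K/\eta\le K/(25\eta)
\]
on $B_0(H)$. Apply Lemma \ref{lem:two} with $\beta^*=0$, $u=\sigma\xi/\eta$ and $\theta=12/K$. Since $\|\X u\|_n=\sigma$ and $n\ge3$,
\[
\PP_{0,\sigma}\Big(|\hat\beta|_2\ge\frac\sigma{2\eta}\Big)\ge\frac14\Big(\frac{12}{eK}\Big)^n>10K^{-n}.
\]
Now use property $\Pc$ at sparsity $1$, where $\kappa'(1)\ge1/2$, with $t=n\log K$. It yields $1/(2\eta)\le C'\log K/\sqrt{\rho_1}$, that is, $C'\ge\sqrt K/(8\sqrt H\log K)$.
\fin

\subsection{Proof of Theorem \ref{th:algo}}

By homogeneity we take $\sigma=1$. We work on the events (a), (b) and (d) of Lemma \ref{lem:events}. Since $t\le n$, the number $\nu=\|\eps\|_n$ lies in $[1/52,3]$. Write
\[
\rho=\rho_s,\quad x=\frac1{\kappa(s)},\quad\tau=\sqrt{t/n},\quad
g=\min(1,\,x\sqrt\rho+\tau),\quad R=\sqrt\rho\,\big(x^a+y(s,t)^b\big).
\]
Since $a\ge2$, we have $x^2\sqrt\rho\le R$. Young's inequality gives $x\tau\le R$. Hence $xg\le2R$.

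Let $N(u)=|u|_2+|u|_1/\sqrt s$ and $\Cc=\{u:|u|_1\le\frac83\sqrt s\,|u|_2\}$. By Lemma \ref{lem:elem},
\[
|u|_*\le\sqrt\rho\,N(u),\qquad|u|_q\le s^{1/q-1/2}N(u),
\]
and $N(u)\le4|u|_2\le4x\|\X u\|_n$ for $u\in\Cc$. Our goal is the bound $|\tilde\beta-\beta^*|_q\le Cs^{1/q-1/2}R$.

Put $u_j=\hat\beta_j-\beta^*$, $d_j=\|\X u_j\|_n$ and $\Lambda_j=2^{-j}\sqrt s$. The minimality of $\hat\beta_j$ and the sparsity of $\beta^*$ give
\begin{equation}
\|\eps-\X u_j\|_n\le\nu+\Lambda_j\big(2|u_j|_2-|u_j|_1/\sqrt s\big).
\label{eq:basic}
\end{equation}
Let $\Gamma=144\cdot52$ and $\bar\Lambda=\min\big(1/(4x),\,\Gamma(\sqrt\rho+\tau/x)\big)$. The assumption on $J$ gives $\Lambda_J\le\sqrt{s/n}/(4x)\le\bar\Lambda<\Lambda_0$. So there is an index $o$ with $\bar\Lambda/2<\Lambda_o\le\bar\Lambda$. This index depends on $s$, $t$ and $\kappa(s)$, and serves only in the analysis. In Steps 1 to 3, the constants are absolute.

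\step{Step 1: if $j\ge o$ and $u_j\in\Cc$, then $d_j\le Cg$ and $N(u_j)\le Cxg$.}

By (\ref{eq:basic}), $\|\eps-\X u_j\|_n\le\nu+2\bar\Lambda xd_j\le\nu+d_j/2$. It follows that $d_j\le4\nu\le12$ and $\|Y-\X\hat\beta_j\|_n\le9$. Squaring the first inequality and using event (d), we get
\[
d_j^2\le12\,(4x\sqrt\rho+\tau)\,d_j+4\nu\bar\Lambda x\,d_j+d_j^2/4 .
\]
As $\bar\Lambda x\le\Gamma(x\sqrt\rho+\tau)$, this gives $d_j\le C(x\sqrt\rho+\tau)$. Thus $d_j\le Cg$, and $N(u_j)\le4xd_j\le Cxg$.

\step{Step 2: the same bounds hold if $j\le o$ and $u_j\notin\Cc$.}

For any $j$ with $u_j\notin\Cc$, (\ref{eq:basic}) gives $\|\eps-\X u_j\|_n\le\nu-\Lambda_jN(u_j)/6$. Consequently,
\begin{equation}
\|Y-\X\hat\beta_j\|_n\le3,\qquad d_j\le6,\qquad\Lambda_jN(u_j)\le18 .
\label{eq:out1}
\end{equation}
It also gives $\|\eps-\X u_j\|_n^2\le\nu^2-\nu\Lambda_jN(u_j)/6$. With event (d) and $12\tau d_j\le72\tau^2+d_j^2/2$, we obtain
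\begin{equation}
d_j^2/2+\nu\Lambda_jN(u_j)/6\le12|u_j|_*+72\tau^2 .
\label{eq:out2}
\end{equation}
Now let $j\le o$, so that $\Lambda_j>\bar\Lambda/2$. If $\bar\Lambda=1/(4x)$, then $g\ge1/(4\Gamma)$, and (\ref{eq:out1}) proves the claim. Otherwise $\nu\Lambda_j/6\ge12(\sqrt\rho+\tau/x)$, and (\ref{eq:out2}) becomes $d_j^2/2+12\tau N(u_j)/x\le72\tau^2$. Then $d_j\le12\tau$ and $N(u_j)\le6x\tau$, which is enough since $\tau\le g$.

Steps 1 and 2 both apply to $j=o$. For an absolute constant $C_0$, we thus have
\begin{equation}
d_o\le C_0g,\qquad N(u_o)\le C_0xg,\qquad\|Y-\X\hat\beta_o\|_n\le9 .
\label{eq:good}
\end{equation}

\step{Step 3: $1/52\le\hat\sigma\le C(1+x\sqrt\rho)$.}

For every $v\in\R^p$ there is $v'\in B_0(s_*)$ with $\|\X(v-v')\|_n\le|v|_1/\sqrt{s_*}$. This is Maurey's argument \cite{P}: average $s_*$ independent copies of the random vector equal to $|v|_1\,\mathrm{sign}(v_i)e_i$ with probability $|v_i|/|v|_1$, and compute the variance. Apply it to the vector obtained from $\hat\beta_j$ by removing its $s_*$ largest entries in absolute value. This shows that $\hat\sigma\ge\min_{\beta\in B_0(2s_*)}\|Y-\X\beta\|_n\ge1/52$.

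For the upper bound we use $j=o$. If $s_*=p$, then $\hat\sigma\le9$. If $s_*<p$, then $\rho_{s_*}\ge\rho_{s_*+1}/2>1/8$, so $s/s_*\le\rho/\rho_{s_*}\le8\rho$. Hence
\[
\hat\sigma\le9+|u_o|_1/\sqrt{s_*}\le9+C_0x\sqrt{8\rho}.
\]
We take $A\ge9\cdot52$, so that $o\in\Kc$.

\step{Step 4: if $j<o$ and $j$ beats $o$, then $v=u_j-u_o$ satisfies $N(v)\le CR$.}

Here $C$ may depend on $A$ and $a$. If $u_j\notin\Cc$, the claim follows from Step 2 and (\ref{eq:good}). So let $u_j\in\Cc$. If $x\sqrt\rho\ge1$, then $j\in\Kc$ gives $d_j\le A\hat\sigma+3\le Cx\sqrt\rho$, and $N(u_j)\le Cx^2\sqrt\rho\le CR$. The claim is also clear if $|u_j|_2\le2C_0xg$.

In the remaining case, $\hat\sigma\le C$, and (\ref{eq:good}) gives $N(u_o)\le|u_j|_2/2$ and $d_o\le|u_j|_2/(2x)$. Therefore
\[
\tfrac12|u_j|_2\le|v|_2\le\tfrac32|u_j|_2,\qquad
\|\X v\|_n\ge\frac{|u_j|_2}{2x},\qquad
|v|_1\le7\sqrt s\,|v|_2 .
\]
So $z(v)\le3x$, $k(v)\le49s$ and $\rho_{k(v)}\le49\rho$. As the smaller index $j$ has won,
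\[
N(v)\le8|v|_2\le56A\hat\sigma\sqrt\rho\,(3x)^a\le CR .
\]

\step{Step 5: if $j>o$ and $j$ beats $o$, then $v=u_j-u_o$ satisfies $|v|_q\le Cs^{1/q-1/2}R$.}

If $u_j\in\Cc$, this follows from Step 1 and (\ref{eq:good}). So let $u_j\notin\Cc$. From $g^2\le g(x\sqrt\rho+\tau)$ we get $g^2\le2\sqrt\rho\,xg+\tau^2$. Combining this with (\ref{eq:out2}) and (\ref{eq:good}) gives, with an absolute constant,
\begin{equation}
\|\X v\|_n^2\le2d_j^2+2d_o^2\le C\big(|v|_*+\sqrt\rho\,xg+\tau^2\big).
\label{eq:Xv}
\end{equation}
As the larger index has won, $\X v\ne0$. Write $k=k(v)$ and $z=z(v)$. Lemma \ref{lem:elem} gives $|v|_*\le2\sqrt{\rho_k}\,|v|_2$ and $|v|_q\le k^{1/q-1/2}|v|_2$.

If $k\le s$, then $v\in\Cc$, and (\ref{eq:Xv}) gives $|v|_2^2\le x^2\|\X v\|_n^2\le C(R|v|_2+R^2)$. So $|v|_2\le CR$, and the claim follows.

Let now $\ell=k/s>1$. We may assume $|v|_q\ge s^{1/q-1/2}xg$, since $xg\le2R$. Then, by Lemma \ref{lem:elem}(a) and because $q>1$,
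\[
\sqrt\rho\,xg\le\sqrt\rho\,\ell^{1/q-1/2}|v|_2\le\ell^{1/q-1}\sqrt{1+\log\ell}\,\sqrt{\rho_k}\,|v|_2\le C(q)\sqrt{\rho_k}\,|v|_2 .
\]
So (\ref{eq:Xv}) gives $\|\X v\|_n^2\le C_2(\sqrt{\rho_k}\,|v|_2+\tau^2)$, where $C_2\ge1$ depends only on $q$. Put $h=|v|_2/\sqrt{\rho_k}$. Since $|v|_2\le z\|\X v\|_n$, we have $h^2\le C_2z^2(h+y(k,t)^2)$, and hence
\[
h\le C_2z^2+\sqrt{C_2}\,z\,y(k,t).
\]
On the other hand, the outcome of the comparison means that $h>A\hat\sigma z^a$. Take $A\ge104C_2$. Then $h>2C_2z^a\ge2C_2z^2$, so that
\[
h\le2\sqrt{C_2}\,z\,y(k,t)\le2\sqrt{C_2}\,h^{1/a}\,y(k,t).
\]
This gives $h\le Cy(k,t)^b$. By Lemma \ref{lem:elem}(d),
\[
|v|_q\le\psi_q(k)\,h\le C\psi_q(s)y(s,t)^b\le Cs^{1/q-1/2}R .
\]

\step{Conclusion.}
Steps 4 and 5 show that $F(o)\le Cs^{1/q-1/2}R$. If $\hat\jmath\ne o$, one of these two indices beats the other, and so
\[
|\hat\beta_{\hat\jmath}-\hat\beta_o|_q\le\max\big(F(o),F(\hat\jmath)\big)=F(o).
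\]
Together with (\ref{eq:good}), this proves the theorem.
\fin

\end{document}
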